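# Stable Aggregation Weights in Federated Multi-Agent RL Are Exactly the Normal Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-agent reinforcement learning (MARL) saves communication by letting a server select and weight the agents in each round. We ask which sequences of weights are safe when the agents learn in a shared environment. For non-interacting strongly convex clients with a common optimum, every sequence converges. For interacting agents, we prove that a sequence converges on all strongly convex quadratic teams with a common optimum if and only if it is *normal*. With one upload per round, this says that the selected indices are the digits of a Borel normal number. We then quantify the cost of one common pattern, fair participation. With condition number $\kappa$ and $\tau=o(\kappa)$ local updates, independent sampling converges at rate $\tau/\kappa$. The best rate that a fair selector can guarantee is of order $\kappa^{-3/2}$, even if it knows the team, and we determine the leading constant. To recover the order $\tau/\kappa$, it is necessary and sufficient to let the agents' cumulative weights drift apart by order $\sqrt{\kappa/\tau}$.

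**Keywords:** Multi-agent reinforcement learning · Federated learning · Client selection · Normal sequences.

## 1 Introduction

Federated MARL [1, 2] trains a shared policy by alternating local policy updates with aggregation on a server. To reduce uploads, Zhang et al. [1] propose FMRL-LA, in which learned critics assign each agent a weight in every round. An agent of weight zero uploads nothing. The output of this mechanism is a sequence of weight vectors, and it generally carries the temporal patterns of the task that produced it.

Analyses of such sequences [1–4] give each client its own objective. In a cooperative team, however, an agent follows a partial gradient of one joint objective. Even when all agents hold the same parameters, this partial gradient need not be the gradient of any function of those parameters. This leaves a basic question unanswered: *which weight sequences can a server use on interacting agents without making training diverge?*

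One might expect equal long-run participation to suffice. We show that far more is needed, already for quadratic teams whose optimum is a shared policy. Every finite pattern of selections must occur as often as it does under independent uniform sampling, and this condition is also sufficient (Theorem 1). The reason is that the shared parameters can store past selections and use them to bet on the next one. Any advantage in this bet makes the parameter error grow exponentially.

Fairness is such a pattern, because an agent that has fallen behind must soon be selected. We compute its worst-case cost to leading order (Theorem 2). Under a fixed fairness constraint, neither local updates nor learned selection improve the leading term of the rate (Corollary 1). We also determine how far the constraint must be relaxed to remove this cost (Theorem 3).

## 2 Preliminary

**Cooperative MARL.** There are $n\ge2$ agents with policy parameters $\Theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^d)^n$. A *team* is specified by its loss $f(\Theta)$, the negative expected return. It is *non-interacting* if $f=\sum_iF_i(\theta_i)$, and *quadratic* if $f=\frac12\Theta^\top H\Theta$ with $H$ symmetric. Quadratic teams are classical [5]. Up to an additive constant, they arise from the one-step game with actions $a_i\sim\mathcal N(\theta_i,I)$ and common reward $-\frac12a^\top Ha$.

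**Federated MARL.** We write $\bar\theta^k$ for the global parameters in round $k$, $\tau$ for the number of local updates, and $\eta$ for the learning rate. The weights $w^k$ lie in the probability simplex of $\mathbb R^n$, and $u=\mathbf 1/n$ is the uniform vector. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Weighted Aggregation of Interacting Agents

**Client Side.** All agents start from $\theta_i^{k,0}=\bar\theta^k$ and learn simultaneously, whether or not they are later selected:

$$\theta_i^{k,j+1}=\theta_i^{k,j}-\eta\nabla_if(\Theta^{k,j}),\qquad 0\le j<\tau. \tag{1}$$

**Server Side.** The server sets

$$\bar\theta^{k+1}=\sum_{i=1}^nw_i^k\theta_i^{k,\tau}. \tag{2}$$

This is Eq. (5) of [1] with normalized weights, exact gradients and a common $\tau$.

**Weight Sequences.** We call $(w^k)$ *normal* if, for every $p\ge1$ and all agents $i_1,\dots,i_p$,

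$$\lim_{K\to\infty}\frac1K\sum_{k<K}w^k_{i_1}w^{k+1}_{i_2}\cdots w^{k+p-1}_{i_p}=n^{-p}. \tag{3}$$

With one upload per round, this is Borel normality in base $n$. Uniform averaging is also normal.

We measure the current and the accumulated imbalance by

$$\xi^k=\sqrt n\,(w^k-u),\qquad S^k=\sum_{j<k}\xi^j.$$

For $1\le m<n$, a sequence is *$(R,m)$-fair* if each round has at most $m$ nonzero weights and $\|S^k\|\le R$ for all $k$. Round robin and random reshuffling are fair. So is any learned rule that orders the agents by utility and serves each once per epoch.

## 4 Convergence Analysis

We use the following assumptions throughout.

**Assumption 1** *(Smooth, strongly convex team) The loss $f$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$, and $0<\eta\le1/L$.*

**Assumption 2** *(Shared optimum) All agents have the same parameters at the minimizer of $f$. We translate this minimizer to $0$.*

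Assumption 2 makes the optimum a fixed point for all weights, so no failure below is caused by a shifted optimum. Define

$$b=(1-\eta\mu)^\tau,\qquad s=1-\Big(\frac{1-\eta L}{1-\eta\mu}\Big)^\tau\in(0,1],\qquad \chi=\limsup_{K\to\infty}\frac1K\log\|\bar\theta^K\|.$$

Here $-\chi$ is the convergence rate per round. The effective step $s$ is close to $\eta\tau L$ when that product is small and $\kappa$ is large. We begin with two standard facts for comparison. All proofs are in the Appendix.

**Proposition 1.** *A non-interacting team satisfies $\|\bar\theta^K\|\le b^K\|\bar\theta^0\|$ for all weights. If each $w^k$ has conditional mean $u$ given the past, then every team satisfies $\mathbb E\|\bar\theta^K\|^2\le b^{2K}\|\bar\theta^0\|^2$.*

The team $H=\mu I$ shows that no weights can guarantee an exponent below $\log b$. At $\eta=1/L$, we have $-\log b\ge\tau/\kappa$.

**Theorem 1.** *Fix any $L$, $\eta\le1/L$ and $\tau\ge1$, and let $(w^k)$ be a weight sequence.*

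*(a) If it is normal, then $\chi\le\log b<0$ for every $\kappa$, every quadratic team and every initial point.*

*(b) If it is not normal, then for every sufficiently large $\kappa$ there is a quadratic team with $\chi>0$ from almost every initial point.*

For fair sequences, set

$$\Gamma=\frac{n-m}{2m\sqrt{n-1}}.$$

**Theorem 2.** *Fix $n,m,R$, and let $s$ be sufficiently small.*

*(a) There are a quadratic team with $d=n$ and a unit initial point such that every $(R,m)$-fair sequence satisfies, for all $K$,*

$$\|\bar\theta^K\|\ge\tfrac12\,b^K\exp\Big(K\Big[\frac{\Gamma^2s^3}{16}-O(s^4)\Big]\Big). \tag{4}$$

*(b) For an $(R,m)$-fair sequence of period $N$, let $C=\frac1N\sum_{k<N}\xi^k(S^k)^\top$. Over all quadratic teams, dimensions and initial points,*

$$\sup\chi=\log b+\frac{\|C\|_F^2}{16}\,s^3+O(s^4). \tag{5}$$

*The threshold on $s$ and the implied constants depend only on $n$ and $R$, and in (b) also on $N$.*

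The *two-way sweep* lists all $m$-subsets of agents, runs through the list forwards and then backwards, and repeats. It gives weight $1/m$ to each selected agent.

Say that fair selection *guarantees rate $\varrho$* if, for some $\eta\le1/L$, every quadratic team and initial point admit an $(R,m)$-fair sequence with $\chi\le-\varrho$. The sequence may be chosen with full knowledge of the team, so this covers every learned fair selector.

**Corollary 1.** *Fix $n,m$ and an $R$ for which the two-way sweep is $(R,m)$-fair. As $\kappa\to\infty$ with $\tau=o(\kappa)$, the supremum of the guaranteed rates is*

$$(1+o(1))\,\frac{8}{3\sqrt3\,\Gamma}\,\kappa^{-3/2}. \tag{6}$$

*The two-way sweep attains this rate with $\eta\tau L=4/(\Gamma\sqrt{3\kappa})$.*

**Theorem 3.** *Let $\kappa\ge2$ and $\tau\le\kappa$. The following hold with constants depending only on $n$.*

*(a) If $(R,m)$-fair selection guarantees rate $\tau/(2\kappa)$, then $R=\Omega(\sqrt{\kappa/\tau})$.*

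*(b) There is a random $(R,1)$-fair sequence with $R=O(\sqrt{\kappa/\tau})$ such that, at $\eta=1/L$, every team has $\chi\le-\tau/(2\kappa)$ almost surely. The team need not be quadratic.*

**Discussion.** Theorem 1(a) applies to each realized sequence, however it was learned. In Theorem 1(b), the team is chosen after the sequence, so an adaptive selector might escape by reacting to the instability. Theorems 2(a) and 3(a) exclude this escape for fair selectors, since one team defeats all of them. The upper bounds in Theorems 1 and 2 are proved for quadratic teams only.

For a fixed sequence and a quadratic team, zero-mean gradient noise does not change $\mathbb E\bar\theta^k$. The lower bounds therefore also hold for the mean of the stochastic iterates.

**Special Cases.** Suppose one agent per round is chosen by a stationary ergodic process that does not depend on the team. Then training converges almost surely on all teams *if and only if the process is i.i.d. uniform*. Sufficiency is Proposition 1. For necessity, the ergodic theorem makes the limits in the proof of Theorem 1(b) deterministic, so one team diverges almost surely.

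On quadratic teams, randomness itself is unnecessary: the digits of Champernowne's number [6] in base $n$ form a safe schedule. A repeated de Bruijn cycle is unsafe, although it satisfies (3) up to any prescribed length.

**Discussion with Federated Learning in Supervised Learning.** Wang and Ji [3] obtain their strongest guarantee when every client receives the same total weight in each block of rounds. With partial participation, such sequences are fair. For interacting agents under (1)–(2), Corollary 1 shows that they are slower than independent sampling by a factor of order at least $\tau\sqrt\kappa$. There is no conflict with [1, 3], whose analyses assume separate local objectives.

## 5 An Exact Example

The instability can be checked by hand. Take $n=d=2$, $L=\eta=\tau=1$, $\mu=0.01$, and

$$H=\mu I+(1-\mu)(pp^\top+qq^\top),\quad p=\tfrac1{10}(1,7,1,-7)^\top,\quad q=\tfrac12(-1,1,1,1)^\top.$$

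The vectors $p,q$ are orthonormal, so $\kappa=100$. Selecting agent 1 or agent 2 multiplies $\bar\theta$ by $0.99B_+$ or $0.99B_-$, where

$$B_\pm=\begin{pmatrix}0.98&\pm0.5\\\mp0.14&0.5\end{pmatrix},\qquad B_-B_+=\begin{pmatrix}0.98&0.5\\0.14&-0.5\end{pmatrix}^2.$$

**Table 1.** Asymptotic error factor per round, from a generic initial point.

| Server rule | Factor |
|---|---|
| Average both agents | $0.99\cdot0.98\approx0.970$ |
| Always select the same agent | $0.99\sqrt{0.56}\approx0.741$ |
| Select by a fair coin | at most $0.99$ |
| Let the agents take turns | $0.99\,(0.24+\sqrt{0.6176})\approx\mathbf{1.016}$ |

## 6 Related Work

**Client Participation.** Weighted, arbitrary and cyclic participation are analyzed in [1, 3, 4]. These works give sufficient conditions for convergence under local objectives. To our knowledge, no necessary and sufficient condition on the weight sequence was known for interacting agents.

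**Sampling Without Replacement.** Reshuffling can be worse than independent sampling [7], and it gives no significant worst-case gain until the number of epochs exceeds $\kappa$ [8]. Closest to our lower bounds, Kim, Cha and Yun [9] show that cyclic gradient descent with nonconvex components can have very large error during the first $O(\kappa)$ epochs. Their bound concerns one order and components that disagree at the optimum. Ours hold at every horizon, with a common optimum, against all fair orders. Independent sampling of update fields that are not gradients is analyzed under expected co-coercivity in [10].

**Normal Sequences.** Schnorr and Stimm [11] proved that a sequence is normal exactly when no finite-state gambler can profit from it. Their theorem inspired Theorem 1. Their gambler cannot be used directly, because a quadratic team has linear updates whose mean must be symmetric. We build one from exponential filters, in the spirit of fading-memory approximation [12]. The proof of Theorem 1(a) is a standard subadditivity argument, and the change of variables in Lemma 3 comes from classical averaging [13].

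## 7 Conclusion

For interacting agents, the order of aggregation weights matters as well as their averages. The sequences that are stable on all quadratic teams are exactly the normal ones. A fixed fairness constraint limits the guaranteed rate to order $\kappa^{-3/2}$, and an imbalance of order $\sqrt{\kappa/\tau}$ is necessary and sufficient to match independent sampling up to a constant.

## A Appendix

### A.1 Proof Preliminaries

Let $V=\mathbf 1^\perp\subset\mathbb R^n$, with orthogonal projector $\Pi$. Then $\xi^k\in V$ and $\|\xi^k\|^2=n\|w^k\|^2-1\le n-1$. If at most $m$ weights are nonzero, then $\|\xi^k\|^2\ge n/m-1$. We write $x^k=b^{-k}\bar\theta^k$, and a prime denotes the value in the next round.

Let $v\mapsto G(v)$ be a linear map from $V$ to $d\times d$ matrices. Put $G_i=G(\Pi e_i)$, and stack these blocks into an $nd\times d$ matrix $G$. Then $\sum_iG_i=0$ and $G(v)=\sum_iv_iG_i$. Also $G^\top G=\sum_vG(v)^\top G(v)$, where $v$ runs over any orthonormal basis of $V$.

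Call $(A,G)$ *admissible* if $A$ is symmetric and

$$G^\top G\preceq A-A^2. \tag{7}$$

This implies $0\preceq A\preceq I$ and $\|G(v)x\|\le\|v\|\|Gx\|\le\frac12\|v\|\|x\|$.

**Lemma 1.** *For given $\mu,L,\eta,\tau$, the recursions generated by quadratic teams are exactly*

$$x^{k+1}=\big(I-sA-sG(\xi^k)\big)x^k \tag{8}$$

*with $(A,G)$ admissible. A recursion realizable at one value of $s$ is realizable at every larger value.*

*Proof.* The equation $(I-\eta H)^\tau=b(I-sM)$ is a bijection between symmetric matrices with $\mu I\preceq H\preceq LI$ and those with $0\preceq M\preceq I$. Let $E=n^{-1/2}\mathbf 1\otimes I_d$. Equations (1)–(2) become

$$x'=(E^\top+\xi^\top\otimes I_d)(I-sM)Ex.$$

Set $A=E^\top ME$ and $G=ME-EA$. Then $E^\top G=0$, equation (8) holds, and $G^\top G=E^\top M^2E-A^2\preceq A-A^2$.

Conversely, given an admissible pair, put $Y=EA+G$. Then $Y^\top Y\preceq A$, so $\ker A\subset\ker Y$. With $A^+$ the pseudoinverse, $M=YA^+Y^\top$ satisfies $0\preceq M\preceq I$ and $ME=YA^+A=Y$. Thus $M$ produces the given pair.

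Finally, $(tA,tG)$ is admissible for $0\le t\le1$, which gives the last claim. ∎

**Lemma 2.** *Let $U:V\to V$ be linear with $\|U\|_F=1$, and let $g,R>0$ and $D\ge0$. For small $s$, there are an admissible pair with $d=n$ and a unit vector $x^0$ with the following property. If $\|S^K\|\le R$ and $\sum_{k<K}\langle\xi^k,US^k\rangle\ge gK-D$ for all $K$, then*

$$\log\|x^K\|\ge K\big[g^2s^3/16-O(s^4)\big]-O(s^3).$$

*The constants depend only on $n$, $R$ and upper bounds for $g$ and $D$.*

*Proof.* Let $\beta=gs/4$, and let $\alpha=\beta^2+O(s^4)$ be the smaller root of $\alpha-\alpha^2=\beta^2$. On vectors $x=(c,y)\in\mathbb R\times V$, define

$$A(c,y)=(\alpha c,\tfrac12y),\qquad G(v)(c,y)=-\big(\tfrac12\langle v,y\rangle,\ \beta c\,Uv\big).$$

Then $\|Gx\|^2=\beta^2c^2+\frac14\|y\|^2$, so (7) holds. Start at $(1,0)$ and put $z=y/(s\beta c)$. Recursion (8) reads

$$r:=\frac{c'}{c}=1-s\alpha+\frac{s^2\beta}{2}\langle\xi,z\rangle,\qquad z'=\frac{(1-s/2)z+U\xi}{r}.$$

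Let $e^k=z^k-US^k$, so that $e^0=0$. If $\|e^k\|\le2R$, then $\|z^k\|\le3R$ and $r_k=1+O(s^3)$. Hence

$$e^{k+1}=(1-s/2)e^k-(s/2)US^k+O(s^3).$$

For small $s$, this has norm at most $2R-sR/2+O(s^3)\le2R$. By induction these estimates hold for all $k$, and $\|e^{k+1}-e^k\|=O(s)$. Summation by parts gives

$$\sum_{k<K}\langle\xi^k,e^k\rangle=\langle S^K,e^K\rangle-\sum_{k<K}\langle S^{k+1},e^{k+1}-e^k\rangle=O(1+sK).$$

Therefore

$$\log c^K=\sum_{k<K}\log r_k\ge K\big(-s\beta^2+\tfrac12s^2\beta g\big)-O(s^3+s^4K).$$

The expression in the first parentheses equals $g^2s^3/16$. ∎

**Lemma 3.** *Suppose $(\xi^k)$ has period $N$ and $S^N=0$, and define $C$ as in Theorem 2. For small $s$, every admissible pair satisfies*

$$\limsup_{K\to\infty}\frac1K\log\|x^K\|\le\|C\|_F^2\,s^3/16+O(s^4),$$

*with constants depending only on $n$ and $N$.*

*Proof.* Let $\tilde S^k=S^k-\frac1N\sum_{j<N}S^j$ and $y^k=(I+sG(\tilde S^k))x^k$. For small $s$, this change of variables and its inverse have norm at most 2. Substitution into (8) gives the identity

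$$y^{k+1}=y^k-sAx^k-s^2G(\tilde S^{k+1})\big(A+G(\xi^k)\big)x^k. \tag{9}$$

Take $y=y^0$ of unit norm and put $\alpha=\langle y,Ay\rangle$. By (7), both $\|Ay\|$ and $\|Gy\|$ are at most $\sqrt\alpha$. We have

$$x^0-y=-s\big(I+sG(\tilde S^0)\big)^{-1}G(\tilde S^0)y,$$

$$x^{k+1}-y=\big(I-sA-sG(\xi^k)\big)(x^k-y)-s\big(A+G(\xi^k)\big)y.$$

Thus $\|x^k-y\|=O(s\sqrt\alpha)$ for $k\le N$. It follows that $\langle y,Ax^k\rangle=\alpha+O(s\alpha)$ and, by (9), that $\|y^N-y\|=O(s\sqrt\alpha)$.

Sum (9) over one period. Replacing $x^k$ by $y$ in its last term costs $O(s^3\sqrt\alpha)$. The terms $G(\tilde S^{k+1})Ay$ then sum to zero. Next, telescoping

$$S^{k+1}(S^{k+1})^\top-S^k(S^k)^\top=S^{k+1}(\xi^k)^\top+\xi^k(S^k)^\top$$

and using $\sum_{k<N}\xi^k=0$ gives $-\sum_{k<N}\tilde S^{k+1}(\xi^k)^\top=NC$. The remaining term is therefore $Ns^2\sum_jG(Ce_j)G_jy$. By Cauchy–Schwarz, its norm is at most $\frac12Ns^2\|C\|_F\sqrt\alpha$. Altogether,

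$$\begin{aligned}\|y^N\|^2&\le1+2N\Big[-s(1-O(s))\alpha+\tfrac12s^2\big(\|C\|_F+O(s)\big)\sqrt\alpha\Big]\\&\le1+2N\big[\|C\|_F^2s^3/16+O(s^4)\big],\end{aligned}$$

where we maximized over $\sqrt\alpha$. Iterating over periods proves the claim. ∎

The next lemma tracks the dependence on $R$.

**Lemma 4.** *Let $R\ge1$ and $s=1/8$. There are an admissible pair with $d=2n$ and an initial point such that every $(R,m)$-fair sequence satisfies $\log\|x^K\|\ge\Omega(K/R^2)$. The constant depends only on $n$.*

*Proof.* Implied constants depend only on $n$. For a small $\varepsilon>0$, set

$$\gamma=\varepsilon/R,\quad\beta=\varepsilon\gamma,\quad\delta=\sqrt{\beta\gamma},\quad a=16\gamma^2,\quad a_0=16\beta^2,\quad a_1=a-a_0\ge a/2.$$

Then $\delta^2\le a\le16\sqrt\varepsilon\,\delta$ and $a_0=16\varepsilon\delta^2$. For each agent $j$, take a separate planar block, started at $(1,0)$:

$$c'=(1-a_0)c-\gamma\xi_jy,\qquad y'=(1-a)y+\beta\xi_jc.$$

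In each block, $A=128\operatorname{diag}(\beta^2,\gamma^2)\preceq I/2$ and $G^\top G\preceq A/2$. So the pair is admissible.

Write $\omega=c+\mathrm i\sqrt{\gamma/\beta}\,y=|\omega|e^{\mathrm i\varphi}$. Then

$$\omega'/\omega=1-a_0-a_1\sin^2\varphi+\mathrm i\big(\delta\xi_j-\tfrac12a_1\sin2\varphi\big).$$

Taking the principal logarithm, and using it to update $\varphi$ from $\varphi^0=0$, we obtain

$$\log|\omega'/\omega|=\tfrac12\delta^2\xi_j^2-a_0-a_1\sin^2\varphi+O(a\delta), \tag{10}$$

$$\varphi'-\varphi=\delta\xi_j-\tfrac12a_1\sin2\varphi+O(a\delta).$$

Hence $\psi^k=\varphi^k-\delta S_j^k$ satisfies $\psi'=\psi-\frac12a_1\sin2\psi+O(a\delta R)$. For $|\psi|\le\pi/4$, this gives

$$|\psi'|\le(1-a/\pi)|\psi|+O(a\delta R).$$

Since $\psi^0=0$ and $\delta R=\varepsilon^{3/2}$ is small, induction yields $|\psi^k|=O(\delta R)$ for all $k$. Thus $|\varphi^k|=O(\delta R)$ and $a_1\sin^2\varphi^k=O(\varepsilon^2\delta^2)$.

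The right side of (10) is therefore $\delta^2(\frac12\xi_j^2+O(\sqrt\varepsilon))$. Sum over rounds, average over the $n$ blocks, and use $\|\xi^k\|^2\ge n/m-1\ge1/n$. For a small enough $\varepsilon=\varepsilon(n)$ and each $K$, some block has

$$\log|\omega^K|\ge\frac{K\delta^2}{4n^2}=\frac{K\varepsilon^3}{4n^2R^2}.$$

In that block $c^K\ge|\omega^K|/2$, because $\varphi^K$ is small. Doubling the initial point proves the claim. ∎

### A.2 Proof of Theorems

**Proposition 1.** Under Assumption 1, a gradient step is $(1-\eta\mu)$-Lipschitz, and it fixes $0$. Hence

$$\frac1n\sum_i\|\theta_i^{k,\tau}\|^2\le b^2\|\bar\theta^k\|^2. \tag{11}$$

For a non-interacting team, the contraction applies to each agent separately, giving $\|\theta_i^{k,\tau}\|\le b\|\bar\theta^k\|$. Both claims now follow from $\|\bar\theta^{k+1}\|^2\le\sum_iw_i^k\|\theta_i^{k,\tau}\|^2$. ∎

**Theorem 1(a).** Write $\theta_i^{k,\tau}=B_i\bar\theta^k$. By (11), $\frac1n\sum_iB_i^\top B_i\preceq b^2I$. Let $T_{k,p}$ be the product of the round matrices for rounds $k,\dots,k+p-1$. By convexity,

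$$\|T_{k,p}\|^2\le\sum_{i_1,\dots,i_p}w^k_{i_1}\cdots w^{k+p-1}_{i_p}\|B_{i_p}\cdots B_{i_1}\|_F^2.$$

By (3), the time average of the right side tends to $n^{-p}\sum\|B_{i_p}\cdots B_{i_1}\|_F^2\le d\,b^{2p}$.

For each residue $r$ modulo $p$, split $T_{0,K}$ into windows of length $p$ that start at times congruent to $r$. At most $2p$ factors remain, each of norm at most $\sqrt n$. Averaging over $r$ gives

$$\log\|T_{0,K}\|\le\frac1p\sum_{k\le K-p}\log\|T_{k,p}\|+p\log n.$$

Concavity of the logarithm now gives $\chi\le\log b+(\log d)/(2p)$. Let $p\to\infty$. ∎

**Theorem 1(b).** We first construct a recursion (8) with positive growth exponent for an arbitrary $s\in(0,1]$.

*Step 1: a detectable correlation.* Choose times $K_j\to\infty$ along which one average in (3) stays bounded away from $n^{-p}$. By diagonal extraction, we may assume that all the limits

$$\rho(t_1,\dots,t_q)=\lim_j\frac1{K_j}\sum_{k<K_j}\xi^k_{i_0}\xi^{k+t_1}_{i_1}\cdots\xi^{k+t_1+\dots+t_q}_{i_q}$$

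exist, for all $q\ge0$, all agents $i_0,\dots,i_q$ and all lags $t_l\ge1$. Expand the failing average using $w=u+\xi/\sqrt n$. This shows that $\rho$ is not identically zero for some $q$ and $i_0,\dots,i_q$, which we now fix.

Since $\rho$ is bounded, the series

$$P(\lambda)=\sum_{t_1,\dots,t_q\ge1}\rho(t_1,\dots,t_q)\prod_{l=1}^q\lambda_l^{t_l-1}$$

defines a nonzero analytic function on $(-1,1)^q$. It cannot vanish on an open set, so we may choose $\lambda\in(1-s,1)^q$ with $P(\lambda)\ne0$. When $q=0$, $P$ is the nonzero constant $\rho$. Let $\sigma$ be the sign of $P(\lambda)$.

*Step 2: the team.* Take $x=(c,y_1,\dots,y_q)$, abbreviate $y_0=\varepsilon c$, and consider

$$c'=(1-\varepsilon^{3/2})c+\sigma\gamma\,\xi_{i_q}y_q,\qquad y_l'=\lambda_ly_l+\gamma\,\xi_{i_{l-1}}y_{l-1}\quad(1\le l\le q).$$

This has the form (8), and each $G(v)$ is a weighted cyclic permutation matrix. Thus

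$$A=s^{-1}\operatorname{diag}(\varepsilon^{3/2},1-\lambda_1,\dots,1-\lambda_q),\qquad G^\top G\preceq(\gamma/s)^2\operatorname{diag}(\varepsilon^2,1,\dots,1).$$

The last $q$ diagonal entries of $A$ lie in $(0,1)$. Hence (7) holds for a small fixed $\gamma>0$ and all sufficiently small $\varepsilon>0$.

*Step 3: growth.* Start at $(1,0,\dots,0)$ and put $z_l=y_l/(\varepsilon c)$, so that $z_0=1$. Then

$$r:=\frac{c'}c=1-\varepsilon^{3/2}+\sigma\gamma\varepsilon\,\xi_{i_q}z_q,\qquad z_l'=\frac{\lambda_lz_l+\gamma\xi_{i_{l-1}}z_{l-1}}r.$$

Let $\bar\lambda=\max\{0,\lambda_1,\dots,\lambda_q\}$ and $Z_l=\big(2\gamma\sqrt n/(1-\bar\lambda)\big)^l$. Suppose $|z_l|\le Z_l$ for all $l$. For small $\varepsilon$ we then have $r\ge(1+\bar\lambda)/2$, and consequently $|z_l'|\le Z_l$. So these bounds hold in every round, and $r=1+O(\varepsilon)$ uniformly.

Let $\tilde z$ solve the same recursion with $r$ replaced by $1$. Since each $\lambda_l<1$, induction on $l$ gives $\sup_k|z_l^k-\tilde z_l^k|=O(\varepsilon)$. Moreover,

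$$\tilde z_l^k=\gamma\sum_{t=1}^k\lambda_l^{t-1}\xi_{i_{l-1}}^{k-t}\tilde z_{l-1}^{k-t}.$$

Unrolling this identity and applying dominated convergence shows that $K_j^{-1}\sum_{k<K_j}\xi_{i_q}^k\tilde z_q^k\to\gamma^qP(\lambda)$. Summing $\log r$ over rounds therefore gives

$$\limsup_{K\to\infty}\frac1K\log c^K\ge\varepsilon\gamma^{q+1}|P(\lambda)|-O(\varepsilon^{3/2}).$$

Fix $\varepsilon$ small enough that the right side is a positive number $\delta$.

*Step 4: large $\kappa$.* As $\kappa\to\infty$, we have $b\to1$ and $s\to s_\infty=1-(1-\eta L)^\tau>0$. Perform the construction at $s_\infty/2$. By Lemma 1, a quadratic team realizes the same recursion for all large $\kappa$, and then $\chi\ge\log b+\delta>0$. The initial points with $\chi\le0$ form a proper linear subspace, which has measure zero. ∎

**Theorem 2.** A fair sequence satisfies

$$-\sum_{k<K}\langle\xi^k,S^k\rangle=\frac12\sum_{k<K}\|\xi^k\|^2-\frac12\|S^K\|^2\ge\frac{n-m}{2m}K-\frac{R^2}2. \tag{12}$$

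Apply Lemma 2 with $U=-I/\sqrt{n-1}$ and $g=\Gamma$. Neither depends on the sequence, so Lemma 1 gives (a).

In (b), periodicity and boundedness force $S^N=0$, and (12) shows that $\operatorname{tr}C<0$. For $U=C/\|C\|_F$, we have $\sum_{k<K}\langle\xi^k,US^k\rangle=K\|C\|_F+O(1)$. Lemmas 2 and 3 give the two sides of (5). ∎

**Corollary 1.** Let $h=\eta\tau L\le\tau$. Uniformly in $\eta\le1/L$,

$$-\log b=(1+o(1))\,h/\kappa,\qquad 1-e^{-(1-1/\kappa)h}\le s\le h.$$

In particular, $\log b\to0$. Fix any sufficiently small $s_1>0$. Whenever $s\ge s_1$, Lemma 1 realizes the recursion of Theorem 2(a) for $s_1$, whose growth exponent is at least a positive constant. A positive guaranteed rate therefore forces $s\to0$, and then $h=(1+o(1))s$. By (4), the rate is at most

$$\max_{s\ge0}\Big[(1+o(1))\frac s\kappa-(1-o(1))\frac{\Gamma^2s^3}{16}\Big],$$

which equals (6).

For the two-way sweep, $\xi^{N-1-k}=\xi^k$ and $S^{N-1-k}=-S^{k+1}$. Pairing these two rounds and using permutation symmetry gives

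$$C=-\frac1{2N}\sum_{k<N}\xi^k(\xi^k)^\top=-\frac{n/m-1}{2(n-1)}\,\Pi.$$

Hence $\|C\|_F=\Gamma$, and (5) with $h=4/(\Gamma\sqrt{3\kappa})$ yields (6). ∎

**Theorem 3(a).** Since $R\ge\|\xi^0\|\ge n^{-1/2}$, we may assume $R\ge1$ at the cost of a constant. As $\kappa\ge2$, we have $-\log b\le2\eta\mu\tau\le2\tau/\kappa$.

The team $H=\mu I$ forces $-\log b\ge\tau/(2\kappa)$. Therefore $\eta L\ge1/4$ and $s\ge\eta(L-\mu)\ge1/8$. Lemmas 1 and 4 now give

$$-\frac\tau{2\kappa}\ge\log b+\Omega(R^{-2})\ge-\frac{2\tau}\kappa+\Omega(R^{-2}),$$

which proves the claim. ∎

**Theorem 3(b).** We work in epochs of $N$ rounds. Suppose an epoch begins with $\|S\|\le\sqrt N$. Let $\mathcal E$ be the event that it ends with $\|S\|\le\sqrt N$ and that $\|S\|\le D\sqrt N$ throughout. We claim that there are $p>0$, $D$ and $N_0$, depending only on $n$, such that independent uniform selection gives $\Pr(\mathcal E)\ge p$ for all $N\ge N_0$.

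Under this law, $\xi$ has mean zero and covariance $\Pi$. Cover the unit ball of $V$ by finitely many balls of radius $1/2$. By the central limit theorem, for large $N$ the epoch's total increment divided by $\sqrt N$ lands in each of them with probability at least some $2p>0$. Landing in a ball that contains the initial value of $-S/\sqrt N$ ensures the end condition. By Doob's inequality, the other condition fails with probability at most $(n-1)/(D-1)^2$, which is at most $p$ for large $D$. This proves the claim.

Draw each epoch from the independent uniform law conditioned on $\mathcal E$. The resulting sequence is $(D\sqrt N,1)$-fair and does not depend on the team. By Proposition 1, each epoch multiplies $\mathbb E\|\bar\theta\|^2$ by at most $p^{-1}b^{2N}$. Take

$$N=\max\{N_0,\lceil(\kappa/\tau)\log(1/p)\rceil\}=O(\kappa/\tau).$$

At $\eta=1/L$ we have $b\le e^{-\tau/\kappa}$, so this factor is at most $e^{-N\tau/\kappa}$. Markov's inequality and the Borel–Cantelli lemma give exponent at most $-\tau/(2\kappa)$ along the ends of epochs, almost surely. By (11), the norm grows by a factor of at most $n^{N/2}$ within an epoch, so the same bound holds for $\chi$. ∎
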